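\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}
\title{The finite-range Ashkin-Teller neural network at extensive loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ashkin-Teller neural network with linked patterns, which contains the Hopfield model, is studied on $\Z^d$ with Hebb couplings that have a tent-shaped profile of finite range $R$. It stores $p=\alpha R^d$ patterns. For $d\geq3$, small $\alpha$ and large but fixed $R$, every pattern is shown to be retrieved by an infinite-volume Gibbs state. The result assumes that the mean-field Mattis states are the only global minima at zero loading and are non-degenerate. It holds for all $T<1$ in the Hopfield model and all $T<4/(3\ln3)$ for equal unit coupling strengths, and these temperatures are sharp as $R\to\infty$ and $\alpha\to0$. For $d=2$, at every temperature and every fixed $\alpha>0$, the overlaps in every Gibbs state are $O(R^{-1/2})$. An extensive equilibrium capacity therefore requires three dimensions.
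\end{abstract}

\section{Introduction}
The Ashkin-Teller neural network (ATNN) of Boll\'e and Koz{\l}owski \cite{BK1,BK2} has two binary neurons on each site and stores pairs of patterns in two-neuron and four-neuron Hebb couplings. The Hopfield model \cite{Hop,AGS} is a special case. The replica analysis of \cite{BK2} finds simple, crossed and Hopfield-like Mattis states at extensive loading. The simple states appear below a line $T_m$ and become global minima of the free energy below a lower line $T_t$. All of this concerns a network in which every site is coupled to every other.

Nervous tissue is extended in space, and a neuron has a bounded number of synapses, mostly with nearby cells. Can an infinite network with strictly local couplings hold a number of patterns proportional to the number of couplings per neuron? Mean-field theory does not decide this, because different regions can now retrieve different patterns. The crosstalk between patterns favours one pattern here and another there, so it acts as a random field. The argument of Imry and Ma \cite{IM} then suggests that the answer depends on the dimension.

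For the fully connected Hopfield model, retrieval at small extensive loading was proved in \cite{New,BGP1,BG,Tal98}, and the free energy has recently been determined at every loading \cite{ABC}. Networks of restricted range have been treated by physical methods \cite{CG,Noe}. Their rigorous study, under the name of the Kac-Hopfield model, began with Figotin and Pastur \cite{FP}. Bovier, Gayrard and Picco obtained the infinite-range limit of the free energy at vanishing loading \cite{BGP2} and the typical overlap profiles in one dimension \cite{BGP3}. Contour methods for random Kac models are discussed in \cite{BKu}. To our knowledge, retrieval Gibbs states on $\Z^d$ have not been constructed at a fixed finite range, even for a fixed number $p\geq3$ of independent patterns.

The purpose of this paper is to answer the question at extensive loading, for a tent-shaped coupling profile of range $R$. In $d\geq3$ we construct a retrieval Gibbs state for each of $\alpha R^d$ patterns, for $\alpha$ small and $R$ large, under a non-degeneracy condition on the zero-loading free energy. In the same regime we show that retrieval ends at $T_t$ rather than $T_m$, and that the crossed states do not survive. In $d=2$ we show that at any fixed $\alpha>0$ and any temperature the overlaps vanish as $R$ grows.

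The proof for $d\geq3$ adapts the idea by which Ding and Zhuang \cite{DZ} reproved ordering in the random-field Ising model \cite{BrK}: the Peierls map acts on the disorder as well as on the spins. (See \cite{CZ} for an abstract version.) It also uses the multiscale counting of Fisher, Fr\"ohlich and Spencer \cite{FFS} and coarse-graining of the kind developed for Kac ferromagnets \cite{CP,BZ}. Here the Peierls map renames the patterns inside a domain, and all estimates must be uniform in the dimension of the order parameter, which grows like $R^d$. The proof for $d=2$ starts from the argument of Aizenman and Wehr \cite{AW}. Since the patterns are binary and no random field is conjugate to the overlap, a further step is needed, in which one pattern is made slightly correlated with another.

The model is defined in Section~2. Section~3 derives mean-field estimates for a single cell and combines them into a comparison of partition functions. The results are stated and proved in Section~4: Section~4.1 treats $d\geq3$, Section~4.2 compares with the mean-field phase diagram and Section~4.3 treats $d=2$. Section~5 contains concluding remarks.

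\section{The model}
Each site $i\in\Z^d$ carries neurons $s_i,\sigma_i=\pm1$ and independent uniform pattern bits $\xi_i^\mu,\eta_i^\mu=\pm1$, $\mu=1,\dots,p$. We write
\[
 S_i=(s_i,\sigma_i,s_i\sigma_i),\qquad
 \psi_i^\mu=(\xi_i^\mu,\eta_i^\mu,\xi_i^\mu\eta_i^\mu).
\]
These vectors lie in a group $G\subset\{\pm1\}^3$ of four elements. Products of three-component vectors are taken componentwise. The Hamiltonian is
\begin{equation}
 H=-\frac12\sum_{i\neq j}\rho_{ij}\sum_{\nu=1}^3J_\nu\sum_{\mu=1}^p
 \psi_{i\nu}^\mu\psi_{j\nu}^\mu S_{i\nu}S_{j\nu},\qquad
 \rho_{ij}=\frac1{R^d}\prod_{l=1}^d\Big(1-\frac{|i_l-j_l|}{R}\Big)_+ .
 \label{ham}
\end{equation}
Here $R$ is an integer and the $J_\nu\geq0$ are not all zero. We have $\sum_j\rho_{ij}=1$, and replacing $\rho_{ij}$ by the inverse number of sites gives the model of \cite{BK2}. The loading $\alpha=p/R^d$ is, up to a bounded factor, the number of patterns per number of couplings per neuron. For given patterns, a Gibbs state at temperature $T>0$ is a probability measure on $G^{\Z^d}$ whose conditional laws in finite sets are given by $e^{-H/T}$. The symbols $\Prob$ and $\E$ refer to the patterns.

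Put $K_\nu=J_\nu/T$ and $K=K_1+K_2+K_3$. The rescaled overlaps in a finite set $A$ form a vector $z(A)\in\mathbb{R}^{3p}$,
\[
 z(A)^\mu_\nu=\frac{\sqrt{K_\nu}}{|A|}\sum_{i\in A}\psi^\mu_{i\nu}S_{i\nu}.
\]
Let $Q_x=x+\{0,\dots,R-1\}^d$. Since $R^{2d}\rho_{ij}$ counts the cubes $Q_x$ containing both $i$ and $j$, we have, up to a constant,
\begin{equation}
 -H/T=\frac12\sum_x|z(Q_x)|^2 . \label{sq}
\end{equation}
We write $\Av_x$ for the upper limit, as $j\to\infty$, of the average over $x\in[-j,j]^d$.

The mean-field free energy for one pattern is the $G$-invariant function
\[
 \phi(v)=\tfrac12|v|^2-L(v),\qquad
 L(v)=\ln\sum_{S\in G}\exp\sum_\nu\sqrt{K_\nu}\,v_\nu S_\nu,\qquad v\in\mathbb{R}^3 .
\]
We call $(T,J)$ \emph{regular} if the global minimisers of $\phi$ form a single orbit $Gv^*$, the Hessian is positive definite there, and the number of non-zero components of $v^*$ is $0$, $1$ or $3$. These are the paramagnetic, Hopfield-like and simple Mattis cases. Two non-zero components can occur only when some $J_\nu$ vanishes, and then the model is a pair of independent Hopfield networks. The following parameters are regular.
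\begin{itemize}
\item The Hopfield model $J=(1,0,0)$ at $T\neq1$. Here $v^*\neq0$ exactly when $T<1$.
\item Equal strengths $J=(1,1,1)$ at $T\neq T_t=4/(3\ln3)\approx1.214$. Here $\phi$ is the free energy of the four-state Curie-Weiss-Potts model. Its global minimisers are non-degenerate, with $v^*=0$ above $T_t$ and $v^*$ a positive multiple of $(1,1,1)$ below $T_t$ \cite{EW}.
\item All $J_\nu>0$ and $T$ small, with three non-zero components. Indeed $T\phi(v/\sqrt T)$ tends uniformly to $\frac12|v|^2-\max_S\sum_\nu\sqrt{J_\nu}v_\nu S_\nu$, and near the four minimisers of this limit its Hessian tends to the identity.
\item $J_1+J_2<T<J_3$, with $v^*=(0,0,v_3^*)\neq0$. This follows from $L(v)\leq L(0,0,v_3)+\frac12(K_1+K_2)(v_1^2+v_2^2)$.
\end{itemize}
For regular parameters we put $\phi_*=\phi(v^*)$. Let $\cM\subset\mathbb{R}^{3p}$ be the set of Mattis vectors, for which one $z^\mu$ lies in $Gv^*$ and all the others vanish. It has $1$, $2p$ or $4p$ elements in the three cases. We denote by $a_1$ the element with $z^1=v^*$.

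\section{Coarse-grained mean-field theory}
In this section $(T,J)$ is regular. The constants $C,C_0,C_1,\kappa,c_1$ depend only on $d,T,J$. The constants $c>0$ may also depend on the auxiliary parameters $\varepsilon,k,\theta$ introduced below. No constant depends on $R$ or $p$.

\subsection{A single cell}
For $z\in\mathbb{R}^{3p}$ put $Y_i(z)=\sum_\mu\psi_i^\mu z^\mu\in\mathbb{R}^3$. Since $\E|Y_i(z)|^2=|z|^2$, the mean-field free energy of $p$ patterns is
\[
 \Phi(z)=\tfrac12|z|^2-\E L(Y_0(z))=\E\,\phi(Y_0(z)).
\]
The following bound is uniform in $p$. Its first step is a version of the theorem of Friedgut, Kalai and Naor \cite{FKN}; compare \cite{BG} for the Hopfield model.

\begin{lemma}\label{growth}
There is $\kappa>0$ such that $\Phi(z)\geq\phi_*+\kappa\dist(z,\cM)^2$ whenever $|z|^2\leq2K$.
\end{lemma}

\begin{proof}
Put $e=\Phi(z)-\phi_*\geq0$ and $Y=Y_0(z)$. Since $z$ is bounded, we may assume that $e$ is small. Regularity and the quadratic growth of $\phi$ give $\E\dist(Y,Gv^*)^2\leq Ce$.

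Fix $\nu$, and put $b=|v_\nu^*|$ and $z_\nu=(z_\nu^\mu)_\mu$. Then $\E(|Y_\nu|-b)^2\leq Ce$. If $b=0$, this says $|z_\nu|^2\leq Ce$. If $b>0$, we use that the $L^1$ and $L^2$ norms of polynomials of degree two in independent signs are equivalent. With the Cauchy-Schwarz inequality this gives $\E(Y_\nu^2-b^2)^2\leq Ce$. On the other hand,
\[
 \E(Y_\nu^2-b^2)^2\geq(|z_\nu|^2-b^2)^2+2|z_\nu|^2\big(|z_\nu|^2-\max_\mu(z^\mu_\nu)^2\big).
\]
Hence $z_\nu$ is within $C\sqrt e$ of a vector whose only non-zero entry is $\pm b$.

Doing this for each $\nu$ produces $z'$ with $|z-z'|^2\leq Ce$, and $Y'=Y_0(z')$ satisfies $\E\dist(Y',Gv^*)^2\leq Ce$. If $v^*$ has at most one non-zero component, then $z'\in\cM$. If it has three and $z'\notin\cM$, then $Y'_1Y'_2Y'_3=-v_1^*v_2^*v_3^*$ with probability at least $1/2$. This is impossible for small $e$.
\end{proof}

A set $y$ of $n$ sites has three $p\times p$ Gram matrices $n^{-1}\sum_{i\in y}\psi^\mu_{i\nu}\psi^{\mu'}_{i\nu}$. Let $\gamma_y\geq1$ be the largest of their operator norms. For every $A\subset y$ and every configuration,
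\begin{equation}
 |A|^2\,|z(A)|^2\leq K\gamma_y n^2 . \label{sub}
\end{equation}
By \cite[Theorem 4.6.1]{Ver}, with probability at least $1-2e^{-u^2}$ a given one of these matrices satisfies
\begin{equation}
 \|\mathrm{Gram}-I\|\leq C\max(x,x^2),\qquad x=(\sqrt p+u)/\sqrt n, \label{gram}
\end{equation}
with an absolute constant $C$.

Put $\Phi_y(z)=\frac12|z|^2-n^{-1}\sum_{i\in y}L(Y_i(z))$ and fix $\varepsilon\in(0,1)$. We call $y$ \emph{typical} if its Gram matrices are within $\varepsilon$ of the identity and $|\Phi_y-\Phi|\leq\varepsilon$ on the ball $|z|^2\leq2K$. We set $w_y=0$ if $y$ is typical and $w_y=\gamma_y$ otherwise.

\begin{lemma}\label{cell}
There is $\alpha_1(\varepsilon)>0$ such that the following hold for $p\leq\alpha_1n$ and $n$ large.

(i) For $m$ disjoint sets of $n$ sites, $\Prob(\sum_yw_y>u)\leq2^me^{-cnu}$.

(ii) With $z=z(y)$ and the sum running over all configurations in $y$,
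\[
 \sum_S e^{n[|z|^2/2+\kappa\dist(z,\cM)^2]}\leq e^{n[-\phi_*+C_0(\varepsilon+w_y)]}.
\]

(iii) For $a\in\cM$, the set $\Sigma_y(a)$ of configurations with $|z-a|^2\leq C_0(\varepsilon+w_y)$ satisfies
\[
 \sum_{S\in\Sigma_y(a)}e^{n|z|^2/2}\geq e^{n[-\phi_*-C_0(\varepsilon+w_y)]}.
\]
\end{lemma}

\begin{proof}
(i) For fixed $z$ in the ball, the variables $L(Y_i(z))$ are independent and uniformly sub-Gaussian. So $|\Phi_y(z)-\Phi(z)|>\varepsilon/2$ has probability at most $2e^{-\varepsilon^2n/C}$. When $\gamma_y\leq2$, both functions are $C$-Lipschitz on the ball. A union bound over a net of $(C/\varepsilon)^{3p}$ points, together with (\ref{gram}), shows that $y$ is atypical with probability at most $e^{-cn}$ if $\alpha_1$ is small. By (\ref{gram}) we also have $\Prob(\gamma_y>C+u)\leq6e^{-nu/C}$. The Cauchy-Schwarz inequality now gives $\E e^{cnw_y}\leq2$ for a smaller $c$, and (i) follows by independence.

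If $y$ is atypical, then $w_y\geq1$ and $|z|^2\leq Kw_y$, so (ii) and (iii) hold for $C_0$ large. Assume that $y$ is typical.

(ii) For small $\alpha_1$ the ball has an $\varepsilon$-net of at most $e^{\varepsilon n}$ points. Let $z_0$ be one of them. If $|z-z_0|\leq\varepsilon$, then $|z|^2/2\leq z\cdot z_0-|z_0|^2/2+\varepsilon$. These configurations therefore contribute at most $\exp n[-\Phi_y(z_0)+\kappa\dist(z_0,\cM)^2+C\varepsilon]$, and Lemma~\ref{growth} applies.

(iii) Consider the product measure with weights $e^{n(z\cdot a-|a|^2/2)}$. These weights are at most $e^{n|z|^2/2}$, and their sum is exactly $e^{-n\phi_*}$. Since $\nabla L(v)=v$ on $Gv^*$, the mean of $z$ is obtained by applying the Gram matrices to $a$, so it is within $C\varepsilon$ of $a$. The total variance of $z$ is at most $Kp/n\leq K\varepsilon$, if we take $\alpha_1\leq\varepsilon$. By Chebyshev's inequality, $\Sigma_y(a)$ carries at least half of the weight.
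\end{proof}

\subsection{Comparison of partition functions}
Fix an integer $k$ and let $R$ be large. We divide $\Z^d$ into cubic \emph{cells} of side $\ell=\lfloor R/6k\rfloor$, with $n=\ell^d$ sites each. We group these into cubic \emph{blocks} of $k^d$ cells, with $N=k^dn$ sites each. Cells and blocks are each indexed by $\Z^d$. From now on we assume
\begin{equation}
 p\leq\alpha_0R^d,\qquad\alpha_0=(12k)^{-d}\alpha_1(\varepsilon), \label{load}
\end{equation}
so that Lemma~\ref{cell} applies to the cells.

For a set $\Gamma$ of blocks, $\Gamma^{(j)}$ is the set of blocks within sup-distance $j$ of it, and $W(\Gamma)$ is the sum of $w_y$ over its cells. We say \emph{$*$-connected} for connectivity by steps of sup-length one. Components of the complement of $\Gamma$ are taken for nearest-neighbour connectivity.

Write $u_y=z(y)$, and let $\bar u_y$ be the mean of $u$ over the cells $y+[0,6k)^d$. If $x$ lies in the cell $y$, then $Q_x$ contains the cells $y+[1,6k)^d$ and is contained in the \emph{window} $y+[0,6k+1]^d$. Therefore (\ref{sub}) gives
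\begin{equation}
\begin{aligned}
 |z(Q_x)-\bar u_y|&\leq C/k&&\text{if all cells of the window are typical,}\\
 |z(Q_x)|^2+|\bar u_y|^2&\leq C+C\textstyle\sum_{y'\in\,\mathrm{window}}w_{y'}&&\text{always.}
\end{aligned}\label{win}
\end{equation}
Let $\bar\rho$ be the kernel in (\ref{ham}) with $R$ replaced by $6k$. The coarse-grained form of (\ref{sq}) is
\begin{equation}
 \frac n2\sum_y|\bar u_y|^2=\frac n2\sum_y|u_y|^2-\frac n4\sum_{y,y'}\bar\rho_{yy'}|u_y-u_{y'}|^2 . \label{coarse}
\end{equation}
We use this identity only for differences between two fields $u$ that agree outside a finite set.

The \emph{defect} of a block $b$ is
\[
 D_b=\min_{a\in\cM}k^{-d}\sum_{y\in b^{(1)}}|u_y-a|^2 .
\]
Let $a(b)$ be a minimiser, and put $D(\Gamma)=\sum_{b\in\Gamma}D_b$. Blocks at sup-distance one satisfy
\begin{equation}
 |a(b)-a(b')|^2\leq2(D_b+D_{b'}). \label{adj}
\end{equation}
Together with (\ref{win}) this gives, for $x$ in $b$,
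\begin{equation}
 |z(Q_x)-a(b)|^2\leq C\big[D(b^{(7)})+k^{-2}+W(b^{(7)})\big]. \label{local}
\end{equation}

For a finite set $\Gamma$ of blocks, let $\sum'$ run over the ordered pairs of cells that do not both lie in the same component of the complement of $\Gamma$. The excess free energy of $\Gamma$ is
\[
 E_\Gamma=k^{-d}\Big[\kappa\sum_{y\in\Gamma}\dist(u_y,\cM)^2+\frac14{\sum}'\bar\rho_{yy'}|u_y-u_{y'}|^2\Big].
\]
In the definition of $D_b$, take for $a$ the point nearest to $u_{y'}$, and then average over the cells $y'$ of $b^{(1)}$. Since $\bar\rho_{yy'}\geq(12k)^{-d}$ within $b^{(1)}$, we obtain
\begin{equation}
 E_\Gamma\geq c_1\sum_{b:\ b^{(1)}\subset\Gamma}D_b , \label{ED}
\end{equation}
with $c_1>0$ independent of $k$.

We next describe the renaming of patterns. For $a,a'\in\cM$ choose a map $\tau_{aa'}$ of $(\psi^1,\dots,\psi^p)$ that transposes at most one pair of patterns, multiplies one pattern by an element of $G$, and whose action on overlaps sends $a$ to $a'$. We take $\tau_{aa}$ to be the identity. There are at most $16p^2$ such maps. They preserve the law of the patterns, act orthogonally on overlaps and leave $w_y$ unchanged.

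Let $\Lambda$ be a finite set of blocks, with patterns and neurons fixed outside it. A \emph{renaming} $t$ assigns one of these maps to each block, and $\psi^t$ is the result of applying them in the blocks of $\Lambda$. Put
\[
 \cE(\psi,S)=\frac12\sum_{x:\,Q_x\cap\Lambda\neq\emptyset}|z(Q_x)|^2,\qquad
 Z(\psi;\Omega)=\sum_{S\in\Omega}e^{\cE(\psi,S)},
\]
and let $Z(\psi)$ be the unrestricted sum over configurations in $\Lambda$. We call a triple $(\Gamma,t,a)$, with $a\in\cM$, \emph{admissible} if
\begin{itemize}
\item $t$ is the identity on $\Gamma$ and outside $\Lambda$, and is constant on each component of the complement of $\Gamma$;
\item $|u_y-a|^2\leq C_0\varepsilon$ for every cell of $\Gamma\setminus\Lambda$.
\end{itemize}
The boundary cost of the triple is $B_\Gamma=k^{-d}\sum_{y\in\Gamma^{(7)}\setminus\Gamma}|tu_y-a|^2$.

\begin{lemma}\label{surgery}
There is $C_1\geq1$ such that, for every admissible triple and every $\lambda$,
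\[
 Z(\psi;E_\Gamma-B_\Gamma\geq\lambda)\leq Z(\psi^t)\,
 \exp\Big(-N\big[\lambda-C_1(\varepsilon+k^{-1})|\Gamma|-C_1W(\Gamma^{(7)})\big]\Big).
\]
\end{lemma}

\begin{proof}
Write $\mathrm{err}$ for any quantity bounded by $CN[(\varepsilon+k^{-1})|\Gamma|+W(\Gamma^{(7)})]$. Let $S$ satisfy $E_\Gamma-B_\Gamma\geq\lambda$. Let $S'$ agree with $S$ outside $\Gamma\cap\Lambda$ and belong to $\Sigma_y(a)$ in every cell of $\Gamma\cap\Lambda$. Denote the cell overlaps of $(\psi^t,S')$ by $u'$.

A window that avoids $\Gamma$ lies in one component, where $t$ acts by a single orthogonal map. Its terms in (\ref{sq}) and on the left of (\ref{coarse}) are thus the same for $(\psi,S)$ and $(\psi^t,S')$. By (\ref{win}), $\cE(\psi,S)-\cE(\psi^t,S')$ equals the corresponding difference of (\ref{coarse}), up to $\mathrm{err}$.

On the right of (\ref{coarse}), only the cells of $\Gamma\cap\Lambda$ and the pairs in $\sum'$ contribute to this difference. Such pairs with $\bar\rho_{yy'}>0$ lie in $\Gamma^{(7)}$, so
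\[
 \frac n4{\sum}'\bar\rho_{yy'}|u'_y-u'_{y'}|^2\leq n\sum_{y\in\Gamma^{(7)}}|u'_y-a|^2\leq NB_\Gamma+\mathrm{err}.
\]
It follows that
\[
 \cE(\psi,S)+\frac n2\sum_{y\in\Gamma\cap\Lambda}|u'_y|^2\leq
 \cE(\psi^t,S')+n\sum_{y\in\Gamma\cap\Lambda}\Big[\frac{|u_y|^2}2+\kappa\dist(u_y,\cM)^2\Big]-N\lambda+\mathrm{err}.
\]
Exponentiate and sum over the pairs $(S,S')$. On the left, sum first over $S'$ in $\Gamma\cap\Lambda$ and use Lemma~\ref{cell}(iii). On the right, sum first over $S$ in $\Gamma\cap\Lambda$ and use Lemma~\ref{cell}(ii). The factors $e^{-n\phi_*}$ cancel.
\end{proof}

\section{Results}
\subsection{Retrieval in three or more dimensions}
\begin{theorem}\label{main}
Let $d\geq3$, let $(T,J)$ be regular with $v^*\neq0$, and let $\delta>0$. There are $\alpha_0>0$ and $R_0$ such that the following holds for $R\geq R_0$ and $1\leq p\leq\alpha_0R^d$. For almost every choice of patterns and every $a\in\cM$, there is a Gibbs state in which, almost surely,
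\[
 \Av_x|z(Q_x)-a|^2\leq\delta .
\]
\end{theorem}

By convexity, the overlap vector of a large box is then asymptotically within $\sqrt\delta$ of $a$. For small $\delta$ the displayed events are disjoint tail events. There are thus at least $4p$ extremal Gibbs states in the simple Mattis case, and at least $2p$ in the Hopfield and Hopfield-like cases.

We choose the parameters in the following order. Take $\zeta>0$ small compared with $\delta$, and such that distinct points of $\cM$ have squared distance greater than $4\zeta$. Take a multiple $r$ of $8$ with $(1+c_1/2)^{r/8}>(4r+1)^d$, and put
\[
 \theta=\tfrac18c_1\zeta(4r+1)^{-d}.
\]
Take $k$ and $\varepsilon$ such that
\begin{equation}
 C_1(\varepsilon+k^{-1})\leq\theta, \label{choice}
\end{equation}
and also $k^{-2}\leq\zeta$ and $3^dC_0\varepsilon\leq\zeta$. Finally, $\alpha_0$ is given by (\ref{load}) and $R$ is large.

Let $\Lambda$ be any cube of blocks. In every cell outside $\Lambda$ we replace the patterns by a copy of one fixed typical realisation, and we fix the neurons in $\Sigma_y(a_1)$. A block is \emph{good} if $D_b\leq\zeta$, and then $a(b)$ is its \emph{label}. Otherwise it is \emph{bad}. By (\ref{adj}), good blocks at sup-distance one have the same label. All blocks outside $\Lambda^{(1)}$ are good with label $a_1$.

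We use two standard facts about $\Z^d$, $d\geq2$ \cite{Tim}.
\begin{itemize}
\item[(a)] A finite set that meets every nearest-neighbour path from $0$ to infinity contains a $*$-connected set with the same property.
\item[(b)] If $\Gamma$ is finite and $*$-connected, then in each component of its complement the points at sup-distance one from $\Gamma$ form a connected set.
\end{itemize}
Let $\mathcal{A}_q$ be the set of admissible triples in which $\Gamma$ is $*$-connected, has $q$ blocks and lies in $[-q,q]^d$. It depends neither on the patterns nor on the neurons in $\Lambda$. The complement of such a $\Gamma$ has at most $2dq$ components, so $|\mathcal{A}_q|\leq e^{Cq\ln N}$.

\begin{lemma}\label{contour}
If the block $0$ is not good with label $a_1$, then $E_\Gamma-B_\Gamma\geq4\theta q$ for some $q$ and some triple in $\mathcal{A}_q$.
\end{lemma}

\begin{proof}
No path of good blocks joins $0$ to infinity, so (a) gives a $*$-connected separating set of bad blocks. Let $\Gamma_0$ consist of all bad blocks that can be reached from this set through bad blocks by steps of sup-length at most $2r$. The blocks of $\Gamma_0^{(2r)}\setminus\Gamma_0$ are good, and hence
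\[
 D(\Gamma_0^{(2r)})\leq(4r+1)^dD(\Gamma_0).
\]
We now select a cheap layer, as in De Giorgi's slicing argument. By the choice of $r$, some $j\in\{r,r+8,\dots,2r-8\}$ satisfies
\[
 D(\Gamma_0^{(j+8)})\leq(1+c_1/2)D(\Gamma_0^{(j)}).
\]
Put $\Gamma=\Gamma_0^{(j+1)}$ and $q=|\Gamma|$. This set is $*$-connected and meets both halves of the first coordinate axis, so it lies in $[-q,q]^d$.

All blocks of $\Gamma^{(7)}\setminus\Gamma$ are good. By (b), those in one component of the complement of $\Gamma$ have a common label. Let $a$ be the label of the infinite component. Let $t=\tau_{a'a}$ on each component with label $a'$, and let $t$ be the identity on $\Gamma$.

To check admissibility, recall that $\Gamma_0\subset\Lambda^{(1)}$. A block outside $\Lambda$ can therefore be moved to infinity in an outward coordinate direction without decreasing its distance to $\Gamma_0$. So the finite components lie in $\Lambda$. If $\Gamma\not\subset\Lambda$, such a ray started in $\Gamma\setminus\Lambda$ leaves $\Gamma$ at a block outside $\Lambda^{(1)}$, whence $a=a_1$. The triple is thus admissible.

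Finally $B_\Gamma\leq D(\Gamma^{(7)}\setminus\Gamma)\leq\frac12c_1D(\Gamma_0^{(j)})$, while $E_\Gamma\geq c_1D(\Gamma_0^{(j)})$ by (\ref{ED}). The difference is at least $\frac12c_1\zeta|\Gamma_0|\geq4\theta q$.
\end{proof}

It remains to control the change of free energy caused by the renaming. This is where $d\geq3$ is needed.

\begin{lemma}\label{chain}
With probability at least $1-e^{-cN}$, uniformly in $\Lambda$, every $q$ and every triple in $\mathcal{A}_q$ satisfy $\ln Z(\psi^t)-\ln Z(\psi)\leq\theta Nq$.
\end{lemma}

\begin{proof}
\emph{Increments.} Let $t,t'$ be two fixed renamings that differ on at most $m\geq1$ blocks. We claim that
\begin{equation}
 \Prob\big(|\ln Z(\psi^t)-\ln Z(\psi^{t'})|>\lambda N\big)\leq8e^{-cN\lambda^2/m}+e^{-cNm}. \label{incr}
\end{equation}
Let $A$ be the set of these blocks in $\Lambda$, and condition on the patterns outside $A$. The two logarithms are values of one function $f$ of the patterns in $A$, at two arguments that are each uniformly distributed. Regarded as a function of real entries $\psi^\mu_{i\nu}$, it is convex, because $\cE$ is a sum of squares of affine functions. With $\langle\cdot\rangle$ the thermal average,
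\[
 \frac{\partial f}{\partial\psi^\mu_{i\nu}}=\frac{\sqrt{K_\nu}}{R^d}\sum_{x:\,Q_x\ni i}\langle S_{i\nu}z(Q_x)^\mu_\nu\rangle .
\]
By (\ref{win}), at every realisation of the patterns,
\[
 |\nabla f|^2\leq K\sum_{x:\,Q_x\cap A\neq\emptyset}\langle|z(Q_x)|^2\rangle\leq CN\big(m+W(A^{(7)})\big).
\]
The event $W(A^{(7)})\leq m$ is invariant under renamings, and by Lemma~\ref{cell}(i) its complement has unconditional probability at most $e^{-cNm}$. The maximum of the tangent planes of $f$ at the points of this event is convex, is $C\sqrt{Nm}$-Lipschitz and equals $f$ on the event. We apply to it Talagrand's inequality \cite{Tal95}: a convex $\Delta$-Lipschitz function of independent vectors in $[-1,1]^3$ differs from its median by more than $u$ with probability at most $4e^{-u^2/48\Delta^2}$. The median is the same for both arguments, and (\ref{incr}) follows.

\emph{Approximation.} We follow \cite{FFS}, with many colours in place of two. Take a triple in $\mathcal{A}_q$. There are at most $2dq$ nearest-neighbour pairs of blocks on which $t$ differs, and each meets $\Gamma$. On every dyadic cube of side $2^j$, let $t_j$ be the most frequent value of $t$, with ties broken by a fixed rule.

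Let $A$ be such a cube, or the union of two that share a face, and let $P(A)$ count the differing nearest-neighbour pairs in $A$. Join any two blocks of $A$ by the path that changes the coordinates in order. Each edge is used at most $C2^{j(d+1)}$ times, so $t$ differs on at most $C2^{j(d+1)}P(A)$ ordered pairs in $A$. The number of these pairs is at least $|A|$ times the number of blocks not carrying the most frequent value in $A$. The latter number is therefore at most $C2^jP(A)$.

Applied to single cubes, this shows that $t_j$ and $t_{j+1}$ differ on at most $C2^jq$ blocks. For two adjacent cubes on which $t_j$ differs, no value occupies more than $3/4$ of the union, so $P(A)\geq h/C$ with $h=2^{j(d-1)}$. Hence $t_j$ jumps across at most $Cq/h$ faces. Let $j_*$ be the first $j$ for which this bound is less than one. Then $t_{j_*}$ is the identity, and $2^{j_*}\leq C\sqrt q$.

\emph{Counting.} Let $j\leq j_*$, so that $h\leq Cq$. Walk around a spanning tree of $\Gamma$, record every $h$-th block and round it to $h\Z^d$. This gives a chain of at most $Cq/h$ points, for which there are at most $(Cq)^dC^{q/h}$ possibilities. Every face across which $t_j$ jumps is within distance $Ch$ of the chain, which leaves at most $C(q/h)h^d$ candidates. The map $t_j$ is determined by these faces and the values on their two sides. The logarithm of the number of possible $t_j$ is therefore at most
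\begin{equation}
 C\big[q2^{-j(d-1)}(j+\ln N)+\ln q\big]\leq Cq2^{-5j/4}\ln N . \label{count}
\end{equation}
Here we used $d\geq3$ and $q2^{-5j/4}\geq q^{3/8}/C$.

\emph{Conclusion.} For $j<j_*$, apply (\ref{incr}) to every possible pair $(t_j,t_{j+1})$, with $m=C2^jq$ and $\lambda=\lambda_j=(1-2^{-1/8})2^{-j/8}\theta q$. Each failure has probability at most $9\exp(-cNq2^{-5j/4})$, which beats (\ref{count}) for large $N$. Summing over $j<j_*$ and over $q$ gives at most $\sum_qC\ln(2q)e^{-cNq^{3/8}}\leq e^{-cN}$. If no failure occurs, the bound follows from $t_0=t$ and $\sum_j\lambda_j\leq\theta q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{cell}(i) and a union bound, with probability at least $1-e^{-cN}$ we have $C_1W(\Gamma^{(7)})\leq\theta q$ for all $q$ and all triples in $\mathcal{A}_q$. Suppose that this event and that of Lemma~\ref{chain} hold. Lemma~\ref{surgery} and (\ref{choice}) give
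\[
 Z(\psi;E_\Gamma-B_\Gamma\geq4\theta q)\leq e^{-\theta Nq}Z(\psi).
\]
Sum over $\mathcal{A}_q$ and $q$, and use Lemma~\ref{contour}. Under the joint law of patterns and neurons, the block $0$ is good with label $a_1$ with probability at least $1-e^{-cN}$. Since $\Lambda$ is arbitrary, the same holds for every block. We always have $|z(Q_x)|^2\leq Kp$, so (\ref{local}) gives
\begin{equation}
 \E\langle|z(Q_x)-a_1|^2\rangle\leq C\zeta+Cpe^{-cN}\leq\delta/2\qquad\text{for all }x. \label{mean}
\end{equation}

Take a weak limit of the joint laws as $\Lambda\uparrow\Z^d$, and then a weak limit of averages of its translates. The result is translation invariant, has the correct pattern marginal and satisfies (\ref{mean}). The interaction has finite range, so the conditional Gibbs laws pass to the limit. Given the patterns, the neurons are therefore almost surely distributed by a Gibbs state.

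By the ergodic theorem and Markov's inequality, the event $\Av_x|z(Q_x)-a_1|^2\leq\delta$ has probability at least $1/2$. It is a tail event, and conditioning a Gibbs state on a tail event gives a Gibbs state. The required state thus exists for a set of patterns of positive probability. It also exists for all translates of this set, whose union has probability one by ergodicity. The symmetries $\tau_{a_1a}$ give the result for every $a\in\cM$.
\end{proof}

\subsection{Comparison with the mean-field phase diagram}
Only the global minima of mean-field theory are seen at finite range and small loading.

\begin{theorem}\label{only}
Let $d\geq1$, let $(T,J)$ be regular, and let $\delta>0$. There are $\alpha_0>0$ and $R_0$ such that, for $R\geq R_0$, $p\leq\alpha_0R^d$ and almost every choice of patterns, every Gibbs state satisfies $\Av_x\dist(z(Q_x),\cM)^2\leq\delta$ almost surely.
\end{theorem}

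\begin{proof}
Take $\theta$ small, choose $k$ and $\varepsilon$ by (\ref{choice}), and let $\Gamma=\Lambda$ run through the cubes of blocks centred at the origin. Use the true patterns everywhere, the identity renaming and $a=a_1$. For every boundary condition, $B_\Gamma\leq Cp|\Gamma^{(7)}\setminus\Gamma|\leq\theta|\Gamma|$ when $\Gamma$ is large. By Lemma~\ref{cell}(i), almost surely $C_1W(\Gamma^{(7)})\leq\theta|\Gamma|$ for all large $\Gamma$. Lemma~\ref{surgery} then bounds the probability of $E_\Gamma\geq4\theta|\Gamma|$ by $e^{-\theta N|\Gamma|}$ in every Gibbs state. The Borel-Cantelli lemma, (\ref{ED}) and (\ref{local}) give $\Av_x\dist(z(Q_x),\cM)^2\leq C\theta$.
\end{proof}

For equal unit strengths and $T>T_t$ we have $\cM=\{0\}$. So in $d\geq3$, as $R\to\infty$ and then $\alpha\to0$, retrieval holds below $T_t$ and fails above it. In particular, it fails in the interval $T_t<T<T_m\approx1.24$, where the fully connected network has metastable Mattis states. The corresponding temperature of the Hopfield model is $1$, so the gain due to the four-neuron coupling persists at finite range. The crossed states of \cite{BK2} lie at a positive distance from $\cM$, and they occupy a vanishing fraction of space in the same limit.

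\subsection{Loss of retrieval in two dimensions}
The next result needs neither regularity nor small loading.

\begin{theorem}\label{two}
There is an absolute constant $C$ with the following property. Let $d=2$, $T>0$, $R\geq1$ and $p\geq3$. For almost every choice of patterns, in every Gibbs state, almost surely, for all $\mu$ and $\nu$,
\[
 J_\nu\limsup_{j\to\infty}\Big(\frac1{(2j+1)^2}\sum_{i\in[-j,j]^2}\psi^\mu_{i\nu}S_{i\nu}\Big)^2
 \leq C(J_1+J_2+J_3)\Big(\frac1R+\frac Rp\Big).
\]
\end{theorem}

For $p=\alpha R^2$ with fixed $\alpha>0$, every overlap with $J_\nu>0$ is thus $O(R^{-1/2})$, uniformly in the temperature.

\begin{proof}
Fix $\nu$. By symmetry it suffices to treat $\mu=1$. In this proof $C$ is absolute.

\emph{Step 1: a symmetry-breaking field.} Add $h\sum_i\psi^1_{i\nu}S_{i\nu}$ to $-H/T$. The interaction is bounded and of finite range, so the logarithm of the partition function per site converges, almost surely and in mean, to a limit $P(h)$ independent of the boundary condition. This function is convex and even. Put $\bar m=P'(0+)$. In any Gibbs state at zero field,
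\[
 \Big\langle\exp\Big(\pm h\sum_{i\in\Lambda}\psi^1_{i\nu}S_{i\nu}\Big)\Big\rangle\leq e^{|\Lambda|(P(h)-P(0)+o(1))}
\]
along the squares $\Lambda=[-j,j]^2$. By Markov's inequality and the Borel-Cantelli lemma, the upper limit in the theorem is at most $\bar m^2$.

We now work on a large torus with $h>0$. For $\mu=1,2$, let $F_\mu$ and $\langle\cdot\rangle_\mu$ be the logarithm of the partition function and the thermal average when the field is put on pattern $\mu$. We let the torus grow and then let $h\downarrow0$. By convexity, $\E\langle\psi^1_{i\nu}S_{i\nu}\rangle_1\geq\bar m-o(1)$.

\emph{Step 2: the Aizenman-Wehr argument} \cite{AW}. For a square $\Lambda$ put $X_\Lambda=\E[F_1-F_2\,|\,\psi_i,\ i\in\Lambda]$. Remove the couplings across the boundary of $\Lambda$ and the field inside it. The inner contributions then cancel, and the outer ones have equal means. Hence
\[
 |X_\Lambda|\leq C'|\Lambda|^{1/2}+2h|\Lambda|,\qquad C'=C'(R,p,T,J).
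\]
Pass to subsequences along which every $X_\Lambda$ converges, and keep the same notation for the limits. They are centred, translation covariant and consistent under conditioning, and $|X_\Lambda|\leq C'|\Lambda|^{1/2}$.

Let $\Lambda_j$ have side $2^jR$ and put $v_j=\E X_{\Lambda_j}^2/|\Lambda_j|$. For $l>j$, tile $\Lambda_l$ by translates of $\Lambda_j$. The corresponding variables $X$ are independent and identically distributed, and their sum is an orthogonal projection of $X_{\Lambda_l}$. So $v_j$ increases to a finite limit $v$. After division by $|\Lambda_l|^{1/2}$, this sum is within $L^2$ distance $\sqrt{v-v_j}$ of a variable bounded by $C'$. The central limit theorem gives
\[
 \E\big(\sqrt{v_j}\,|\mathcal{N}|-C'\big)_+^2\leq v-v_j
\]
for a standard Gaussian $\mathcal{N}$. Letting $j\to\infty$ forces $v=0$. In particular $X_A=0$ for $A=Q_0$.

Consequently, let $\psi'$ be obtained from $\psi$ by any fixed random rule that reads and changes only the patterns in $A$. Along our subsequences,
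\begin{equation}
 \E[F_1(\psi')-F_1(\psi)]=\E[F_2(\psi')-F_2(\psi)]+o(1). \label{aw}
\end{equation}
We use the following rule. Choose $g\in G$ uniformly. Then, independently at each $i\in A$ with probability $1/R$, replace $\psi_i^3$ by $g\psi_i^1$.

\emph{Step 3: a bound on the energy per pattern.} Write $-H/T=\frac12\sum_\mu\cB(\psi^\mu,\psi^\mu)$, where
\[
 \cB(\omega,\omega')=\sum_{i\neq j}\rho_{ij}\sum_{\nu'}K_{\nu'}\omega_{i\nu'}\omega'_{j\nu'}S_{i\nu'}S_{j\nu'} .
\]
Put $y_x(\omega)_{\nu'}=\sqrt{K_{\nu'}}R^{-2}\sum_{i\in Q_x}\omega_{i\nu'}S_{i\nu'}$, and let $\psi^\mu_A$ be $\psi^\mu$ set to zero outside $A$. Suppose that all entries of $\omega,\omega'$ are bounded by one and that $\omega'$ vanishes outside $A$. Then $\cB(\omega,\omega')$ differs from $\sum_xy_x(\omega)\cdot y_x(\omega')$ by at most $K$. Define
\[
 e^\mu=K+\sum_{x:\,Q_x\cap A\neq\emptyset}\big(|y_x(\psi^\mu)|^2+|y_x(\psi^\mu_A)|^2\big).
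\]
For every $g\in G$, both $|\cB(\psi^\mu,g\psi_A^{\mu'})|$ and $|\cB(\psi^\mu_A,g\psi_A^{\mu'})|$ are at most $e^\mu+e^{\mu'}$. The sum defining $e^\mu$ has fewer than $4R^2$ terms, so (\ref{sub}) and (\ref{gram}) give
\begin{equation}
 \frac1p\sum_\mu e^\mu\leq KU,\qquad U=1+\frac2p\sum_{x:\,Q_x\cap A\neq\emptyset}\gamma_{Q_x},\qquad
 (\E U^2)^{1/2}\leq C\Big(1+\frac{R^2}p\Big). \label{U}
\end{equation}

\emph{Step 4: the left side of (\ref{aw}).} Given $\psi$ and $g$, the variables $\psi'^3_i$ are independent, with mean $\psi^3+(g\psi^1_A-\psi^3_A)/R$. Averaging over $g$ removes the terms linear in $g$. Jensen's inequality in the thermal state with patterns $\psi$ therefore gives
\[
 \E[F_1(\psi')-F_1(\psi)]\geq\frac1{2R^2}\E\langle\cB(\psi^1_A,\psi^1_A)\rangle_1-\frac CR\E\langle e^3\rangle_1 .
\]
The patterns other than the first are exchangeable here, so $\E\langle e^3\rangle_1\leq2K\E U$. By the Cauchy-Schwarz inequality in $x$,
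\[
 \cB(\psi^1_A,\psi^1_A)\geq\frac{K_\nu}{4R^2}\Big(\sum_{i\in A}\psi^1_{i\nu}S_{i\nu}\Big)^2-K .
\]
Using Step 1 we obtain
\begin{equation}
 \E[F_1(\psi')-F_1(\psi)]\geq\frac{K_\nu\bar m^2}8-CK\Big(\frac1R+\frac Rp\Big)-o(1). \label{low}
\end{equation}

\emph{Step 5: the right side of (\ref{aw}).} Independently at each $i\in A$, with probability $3/(R+3)$, replace $\psi'^3_i$ by a uniform element of $G\setminus\{g\psi^1_i\}$. The resulting patterns $\psi''$ have the same law as $\psi$. Given $\psi'$ and $g$, the mean of $\psi''^3$ is $\psi'^3-(3\psi'^3_A+g\psi^1_A)/(R+3)$. Jensen's inequality in the thermal state with patterns $\psi'$ now gives
\[
 \E[F_2(\psi')-F_2(\psi)]=\E[F_2(\psi')-F_2(\psi'')]\leq\frac CR\,\E\big[f_{13}\langle e^1+e^3\rangle_2\big].
\]
Here $f_{13}$ is the density of the law of $\psi'$ with respect to that of $\psi$, where
\[
 f_{\mu\mu'}=f_{\mu'\mu}=\frac14\sum_{g\in G}\prod_{i\in A}\Big(1+\frac{(g\psi_i^\mu)\cdot\psi_i^{\mu'}}R\Big).
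\]
Given $\psi^\mu$, the variables $f_{\mu\mu'}$ with $\mu'\neq\mu$ are independent, with mean one and second moment at most $(1+3/R^2)^{R^2}\leq\exp(3)$. For $\mu\neq2$, let $\bar f_\mu$ be their average over $\mu'\notin\{2,\mu\}$. Then
\[
 \E\max_{\mu\neq2}(\bar f_\mu-1)^2\leq\frac{p-1}{p-2}\exp(3)\leq C .
\]
The patterns other than the second are exchangeable here. So by (\ref{U}),
\[
 \E\big[f_{13}\langle e^1+e^3\rangle_2\big]=\frac2{p-1}\,\E\sum_{\mu\neq2}\bar f_\mu\langle e^\mu\rangle_2
 \leq3K\,\E\big[U\max_{\mu\neq2}\bar f_\mu\big]\leq CK\Big(1+\frac{R^2}p\Big).
\]
The right side of (\ref{aw}) is thus at most $CK(1/R+R/p)+o(1)$. Comparing with (\ref{low}) and multiplying by $T$ completes the proof.
\end{proof}

\section{Concluding remarks}
We have shown that a Hebbian network with strictly local couplings can store a number of patterns proportional to the number of couplings per neuron, each in its own Gibbs state, when $d\geq3$. At regular parameters and small loading, the simple and Hopfield-like Mattis states survive at finite range when they are the global minima of mean-field theory. For $J=(1,0,0)$, Theorem~\ref{main} also provides finite-range Ising pair interactions on $\Z^3$, with stationary and finitely dependent random couplings, that have as many pure states unrelated by spin reversal as one wishes.

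In two dimensions, Theorems~\ref{only} and~\ref{two} together describe a mosaic. For regular parameters with $v^*\neq0$, small fixed $\alpha$ and large $R$, most places are close to some stored pattern, but no pattern is retrieved by the network as a whole. This is a statement about equilibrium in infinite volume, and it gives no bound on the size of the domains.

Some questions remain open. The constant $\alpha_0$ is small and not explicit, so we do not determine the critical capacity in $d\geq3$. We expect it to be set by a first-order transition to the spin glass, analogous to the line $T_t$ of \cite{BK2}. The proofs use the representation (\ref{sq}) and do not cover arbitrary coupling profiles. Finally, Theorem~\ref{two} does not show that the overlap is exactly zero at finite $R$, and it is informative only when $p$ is large compared with $R$. Some condition on $p$ is necessary, since for $p=1$ the model is equivalent to a ferromagnet, which orders in two dimensions.

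\end{document}
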